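# Hybrid tractability of soft constraint problems by a four-variable rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

The joint-winner property (JWP) of Cooper and Živný is a rule on three variables under which binary valued constraint problems can be solved in polynomial time. They asked whether a rule on more variables can define a larger tractable class. We give such a rule on four variables. Regard any four assignments to distinct variables as a complete graph weighted by the binary costs. The rule requires that neither the heaviest even cut nor the heaviest odd cut of this graph is unique.

Binary instances satisfying the rule can be recognised and solved in strongly polynomial time, for arbitrary finite domains and unary costs. Binary costs may be negative or $+\infty$. The class contains the JWP class, weighted matching in general graphs, and a dispersion problem on a ring. It is incomparable with the cross-free convex and quadratic M₂-representable classes. We also classify the complexity of all rules on triples of rational costs that are closed under disjoint union, with unary costs unrestricted.

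## 1 Introduction

In a valued constraint satisfaction problem (VCSP), values must be given to variables so as to minimise a sum of cost functions. A tractable class is called *hybrid* if it is explained neither by the constraint graph alone nor by the individual cost functions alone.

The basic example is due to Cooper and Živný [1]. A binary instance satisfies the *joint-winner property* (JWP) if, for any three assignments to distinct variables, the smallest of the three binary costs occurs at least twice. Such instances reduce to minimum-cost flow. With non-negative costs, allowing any further triple of costs gives an NP-hard class. The paper therefore ends by asking whether a rule on $k>3$ variables can define a larger tractable class containing the JWP.

Later work took two directions. Cooper and Živný [2] classified the rules on triangles that are expressed through the order of the costs. They found just two non-trivial tractable cases, the JWP and a separate class solved by weighted matching. They also extended the flow algorithm to convex functions of counts over a given cross-free family of sets.

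Iwamasa, Murota and Živný [3] explained the JWP by M-convexity. Hirai, Iwamasa, Murota and Živný [4] then recognised and solved, in polynomial time, the finite-valued *quadratic M₂-representable* instances. By their representation theorem, these instances are cross-free convex after the objective function has been rewritten. Neither of these two larger classes is defined by a rule on a bounded number of variables.

**Contributions** We answer the question of [1] with $k=4$. We call our rule the *joint-cut property* (JCP). Our main result, Theorem 3.13, is that binary instances satisfying the JCP can be recognised and solved in strongly polynomial time.

The class strictly contains the JWP class, even if only non-negative costs are allowed. After a constant is subtracted from the binary costs, it also contains the matching class of [2]. The two non-trivial tractable cases of [2] are thus special cases of one rule. Some JCP instances are not cross-free convex under any rewriting, so they are also outside the class of [4]. Conversely, the JCP does not cover all of that class.

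A three-variable special case, the *signed* JWP, gives an exact boundary. Consider any set of allowed triples of rational costs that is closed under disjoint union, with unary costs unrestricted. The resulting class is solvable in polynomial time if every triple satisfies the signed JWP, and is NP-hard otherwise (Theorem 3.14).

Several ideas come from earlier work. The JCP consists of the four-term tropical Wick relations of valuated even delta-matroids [5, 6], written for a quadratic set function and imposed only across distinct variables. This follows the way in which [3] relates the JWP to valuated matroids. The ring in our structure theorem was suggested by the elliptic form of Schur's Pfaffian identity [7]. Threshold graphs and the merging of values are adapted from [1]. The last step of the algorithm uses the generalised matching theorem of Edmonds and Johnson [8].

Section 2 fixes notation. Section 3 defines the JCP and gives examples (3.1), its structure (3.2), the algorithm (3.3), the classification (3.4) and an extension to arbitrary arity (3.5). Section 4 lists open problems.

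## 2 Preliminaries

A binary VCSP instance has $n$ variables with domains of size at most $d$. We call a variable-value assignment a *point*. Let $U_i$ be the set of points of the $i$th variable, let $U=\bigcup_i U_i$, and let $N=|U|$.

Every point $u$ has a unary cost $b(u)$. Every two points of distinct variables have a binary cost $c(u,v)=c(v,u)$. A *solution* is a set $x$ containing one point of each $U_i$. We wish to minimise

$$f(x)=\sum_{u\in x}b(u)+\sum_{\{u,v\}\subseteq x}c(u,v).$$

A *triangle* is a set of three points of distinct variables, and a *quadruple* is a set of four such points. As in [1], the term JWP will refer to non-negative binary costs.

Our costs lie in $\mathbb Q\cup\{+\infty\}$. Negative costs are only a convenience, since adding a constant to a cost function preserves the optimal solutions. Let $K$ be the sum of the absolute values of the finite costs. We replace every $\infty$ by $2K+1$. This preserves the JWP, and it preserves the optimal solutions whenever a solution of finite cost exists. The rules below are applied after this replacement, and any larger number would give the same outcome. From now on all costs are finite.

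A *cut* of a triangle or quadruple $Q$ is an unordered partition $\{Y,Q\setminus Y\}$, where $Y=\emptyset$ is allowed. Its *weight* is the sum of the binary costs between the two sides. A triangle has four cuts. A quadruple has four *even* cuts and four *odd* cuts, according to the parity of $|Y|$.

A cut corresponds to a vector $\tau\in\{\pm1\}^Q$, taken up to negation. Its *energy* is

$$\sum_{\{u,v\}\subseteq Q}\tau_u\tau_v\,c(u,v).$$

The energy is the total binary cost of $Q$ minus twice the weight of the cut. Heaviest cuts are therefore those of least energy.

*Switching* by signs $\sigma\in\{\pm1\}^U$ replaces $c(u,v)$ by $\sigma_u\sigma_vc(u,v)$. It permutes the energies of the cuts of $Q$, and it either preserves or exchanges the two parity classes. Any chosen cut can be switched to the empty cut. Switching changes the optimisation problem, and we use it only to describe the costs.

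A family of sets is *laminar* if any two members are nested or disjoint. A family of subsets of $U$ is *cross-free* if any two members are nested, disjoint or have union $U$.

**Theorem 2.1** ([8]; see [9, Chapter 36]). *Let $A$ be an integer matrix in which the absolute values in each column sum to at most 2. A rational linear function can be minimised over the 0/1 solutions of an integer system $Az=h$ in strongly polynomial time.*

The following operation is a variant of the substitution in [1, Section 5.2].

**Lemma 2.2.** *Let $i\ne j$, and let $B\subseteq U_i\cup U_j$ be partitioned into classes, each contained in $U_i$ or in $U_j$. Suppose that points of the same class have the same binary costs to all points outside $B$. Replace each class $A$ by one point, which inherits those binary costs, and put*

$$b(A)=\min_{u\in A}b(u),\qquad c(A,A')=\min_{u\in A,\,v\in A'}\bigl(b(u)+b(v)+c(u,v)\bigr)-b(A)-b(A')$$

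*for classes $A\subseteq U_i$ and $A'\subseteq U_j$. The optimal cost is unchanged, and an optimal solution of the original instance can be recovered from one of the new instance.*

*Proof.* A solution has at most two points in $B$. Their binary costs to the rest of the solution depend only on their classes. The new costs record the cheapest choice within the one or two classes used. □

## 3 Joint-cut property

**Definition 3.1.** *A binary instance satisfies the* joint-cut property *(JCP) if, in every quadruple, the largest weight of an even cut is attained at least twice, and so is the largest weight of an odd cut.*

*It satisfies the* signed joint-winner property *(SJWP) if every triangle has at least two heaviest cuts.*

Both properties are invariant under switching, and neither restricts the unary costs.

**Lemma 3.2.**

1. *A triangle with costs $\alpha,\beta,\gamma$ has at least two heaviest cuts if, and only if, $\alpha\beta\gamma\ge0$ and the smallest of $|\alpha|,|\beta|,|\gamma|$ occurs at least twice. In particular, for non-negative costs the SJWP is the JWP.*
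2. *The SJWP implies the JCP.*

*Proof.* (1) If $\alpha\beta\gamma<0$, switch so that all three costs are negative. The empty cut is then the unique heaviest cut. Otherwise, switch and rename so that $0\le\alpha\le\beta\le\gamma$. The cut weights are $0,\ \alpha+\beta,\ \alpha+\gamma,\ \beta+\gamma$. The largest is repeated exactly when $\alpha=\beta$.

(2) Suppose that a quadruple $\{1,2,3,4\}$ has a unique heaviest cut of some parity, and write $c_{ij}$ for its costs. Switch this cut to the empty cut. The three cuts with sides of size two then have negative weight.

Let $|c_{12}|$ be the largest absolute cost. It is non-zero, and we let $\varepsilon$ be the sign of $c_{12}$. By (1), $c_{23}=\varepsilon c_{13}$ and $c_{24}=\varepsilon c_{14}$. The cut with side $\{1,2\}$ has weight $(1+\varepsilon)(c_{13}+c_{14})$. Hence $\varepsilon=1$ and $c_{13}+c_{14}<0$.

The empty cut is not the unique heaviest cut of $\{1,3,4\}$. So, after exchanging 3 and 4 if necessary, $c_{13}+c_{34}\ge0$. The cut with side $\{1,4\}$ now has weight $(c_{12}+c_{14})+(c_{13}+c_{34})\ge0$, a contradiction. □

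### 3.1 Examples of the JCP

By Lemma 3.2, every JWP instance satisfies the JCP. This includes the SOFTALLDIFF and machine scheduling examples of [1].

**Example 3.3** (Matching). Given a graph with non-negative edge weights, let each vertex choose an incident edge or a null value. If both ends of an edge choose it, they pay minus its weight. All other costs are zero. This encodes maximum weight matching. No triangle has two non-zero costs, so the SJWP holds.

More generally, suppose that every triangle has at least two costs equal to the largest binary cost $M$, as in the matching class of [2]. Subtracting $M$ from all binary costs gives the SJWP.

**Example 3.4** (Balancing). Each of $n$ agents chooses among several options. An option $u$ either supplies or consumes one unit at some site, and we put $\sigma_u=1$ or $\sigma_u=-1$ accordingly. The sites are grouped into a laminar family of regions. Region $C$ pays $\omega_C\ge0$ times the square of its net supply. Expanding the squares gives unary costs and the binary costs

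$$c(u,v)=2\sigma_u\sigma_v\sum_{C\ni u,v}\omega_C.$$

This is a switching of a JWP instance, so it satisfies the SJWP. Example 3.3 is the case in which each region offers only one supplying and one consuming option.

**Example 3.5** (Dispersion on a ring). Each of $n$ facilities has its own finite list of locations on a circle of circumference $4W$, with arbitrary location costs. We wish to maximise the total pairwise arc distance minus the location costs. Take $c(u,v)=W-\operatorname{dist}(u,v)$.

Switching a point moves it to its antipode. To check the JCP, we may therefore assume that four points $1,2,3,4$ lie in this order in a half-circle, with gaps $g_1,g_2,g_3$.

- The even cuts with sides $\{1,3\}$ and $\{1,4\}$ both have weight $4W-2(g_1+g_2+g_3)\ge0$. The one with side $\{1,2\}$ is lighter by $2g_2$.
- The odd cuts with sides $\{2\}$ and $\{3\}$ both have weight $3W-g_1-2g_2-g_3$. The other two are lighter by $2g_1$ and $2g_3$.

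Thus the JCP holds. If all locations lie in an arc of length $W$, the binary costs are non-negative. Any triangle with three different locations then violates the JWP, and hence the SJWP.

An instance is *cross-free convex* if its objective function can be written as $\sum_C f_C(|x\cap C|)$, with convex functions $f_C$ and a cross-free family of sets $C\subseteq U$. This covers the non-overlapping convexity property of [1], the class of [2] and, by [4, Theorem 2.3], all quadratic M₂-representable instances.

**Proposition 3.6.** *Some SJWP instances are not cross-free convex. Some quadratic M₂-representable instances do not satisfy the JCP.*

*Proof.* Take Example 3.3 on a 5-cycle, with unit weights and without null values. With Boolean variables indexed modulo 5, its objective function is $\sum_i x_ix_{i+1}-\sum_i x_i$.

Suppose that it is cross-free convex. Complementing the sets that contain some fixed point makes the family laminar and preserves convexity. Define $a_C(i)\in\{0,\pm1\}$ as the change in $|x\cap C|$ when $x_i$ changes from 0 to 1. Column $i$ of the matrix $(a_C(i))$ is the signed incidence vector of a path in the tree of the laminar family. The matrix is thus a network matrix, and so it is totally unimodular.

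Discard the terms that are affine in the $x_i$. For a remaining set $C$, the mixed second difference of its term in $x_i,x_j$ is $a_C(i)a_C(j)$ times a second difference of $f_C$. If $a_C(i)a_C(j)\ne0$, this is non-zero for some values of the other variables. By total unimodularity, the products $a_C(i)a_C(j)$ of two rows never have opposite signs, so these contributions cannot cancel.

It follows that every remaining row is supported on a clique of the 5-cycle. It also follows that, for each $i$, some row has equal non-zero entries in columns $i$ and $i+1$. Five such rows have determinant $\pm2$, a contradiction.

For the second statement, take $c(u,v)=\pi_u+\pi_v$ with distinct numbers $\pi_u$. The objective function is a sum of unary costs, but every quadruple has a unique heaviest odd cut. □

### 3.2 Structure of problems satisfying the JCP

We show that all JCP instances reduce to a combination of Example 3.5 and the JWP, up to switching.

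**Definition 3.7.** *Binary costs have* ring form *if there are signs $\sigma_u$, a number $W\ge0$ and positions $\theta_u\in[0,2W]$ such that*

$$\sigma_u\sigma_v\,c(u,v)=W-|\theta_u-\theta_v|+e(u,v) \tag{1}$$

*for all points $u,v$ of distinct variables. Here $e$ is non-negative, satisfies the JWP, and vanishes whenever $\theta_u\ne\theta_v$.*

For a JWP cost function $e$ and $\alpha>0$, let $G_\alpha$ be the graph on $U$ whose edges are the pairs with $e(u,v)\ge\alpha$. A connected component is *wide* if it meets at least three variables, and *narrow* if it meets exactly two.

**Lemma 3.8.** *In a wide component of $G_\alpha$, any two points of distinct variables are adjacent.*

*Proof.* By the JWP, a two-edge path through three distinct variables closes to a triangle. A wide component contains such a path, since otherwise all its edges would join the same two variables. Extend the resulting triangle to a maximal set $X$ in which all points of distinct variables are adjacent.

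Suppose that $u\notin X$ is adjacent to $v\in X$. Then $u$ is adjacent to every $w\in X$ whose variable differs from those of $u$ and $v$. Such a point $w$ exists. Through $w$, the point $u$ is also adjacent to every point of $X$ in the variable of $v$. This contradicts maximality, so $X$ is the whole component. □

**Lemma 3.9.** *An SJWP instance can be reduced in strongly polynomial time to an instance in ring form with $W=0$.*

*Proof.* By Lemma 3.2, $|c|$ satisfies the JWP. Consider the graph of non-zero costs. A narrow component has zero costs to all points outside it. Lemma 2.2 therefore replaces it by two points, joined by at most one edge. The function $|c|$ still satisfies the JWP.

By Lemma 3.8, a wide component is a complete multipartite graph with at least three parts. Define the sign of a cycle as the product of the signs of its costs. Triangles are positive by Lemma 3.2. The only other chordless cycles are 4-cycles within two parts. Such a cycle is also positive, as we see by multiplying the signs of the four triangles that it forms with a point of a third part. Splitting along chords shows that every cycle is positive.

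Signs propagated along a spanning forest therefore switch $c$ to $|c|$. (This is Harary's criterion for balance [10].) Take $e=|c|$ and $\theta=0$. □

The next lemma is the main step. A single triangle violating the SJWP determines a ring on which the points of all other variables must lie.

**Lemma 3.10.** *Suppose that a JCP instance has a triangle $\{p,q,r\}$ with a unique heaviest cut. Then the binary costs among the other $n-3$ variables have ring form, and this form can be computed in strongly polynomial time.*

*Proof.* We switch freely, recording the signs used. Put $m=c(p,q)$. For each point $u$ outside the variables of $p$ and $q$, put

$$s_u=c(u,p)+c(u,q),\qquad t_u=c(u,p)-c(u,q).$$

The energies of $\{p,q,r\}$ are $m\pm s_r$ and $-m\pm t_r$. Switch so that the unique least energy is $m-s_r$, and define

$$S=s_r,\qquad T=S-2m,\qquad W=(S+T)/2.$$

Uniqueness gives $S>0$ and $T>|t_r|$. Note that $W=S-m=T+m$ and $|m|<W$.

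*Step 1: the rule on $\{p,q,u,v\}$.* Write $\gamma=c(u,v)$. The even energies are

$$m+\gamma\pm(s_u+s_v),\qquad -m-\gamma\pm(t_u-t_v),$$

and the odd energies are

$$m-\gamma\pm(s_u-s_v),\qquad -m+\gamma\pm(t_u+t_v).$$

Define

$$E=\tfrac12\bigl(|s_u+s_v|-|t_u-t_v|\bigr)-m,\qquad O=\tfrac12\bigl(|t_u+t_v|-|s_u-s_v|\bigr)+m.$$

The minima of the two even pairs are equal exactly when $\gamma=E$. Those of the two odd pairs are equal exactly when $\gamma=O$. If one pair has the strictly smaller minimum, the JCP forces its two members to coincide. Hence

$$\begin{aligned}
\gamma<E&\ \Rightarrow\ s_u=-s_v, &\qquad \gamma>E&\ \Rightarrow\ t_u=t_v,\\
\gamma<O&\ \Rightarrow\ t_u=-t_v, &\qquad \gamma>O&\ \Rightarrow\ s_u=s_v.
\end{aligned}\tag{2}$$

If $O<E$, then $\gamma>O$ or $\gamma<E$, so $|s_u|=|s_v|$. Similarly, $O>E$ implies $|t_u|=|t_v|$. Moreover,

$$O-E=\bigl(\max(|t_u|,|t_v|)-T\bigr)-\bigl(\max(|s_u|,|s_v|)-S\bigr). \tag{3}$$

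*Step 2: positions.* Let $u$ be a point of one of the other $n-3$ variables, and put $\alpha=|s_u|-S$ and $\beta=|t_u|-T$. Apply Step 1 with $v=r$, recalling that $|t_r|<T$.

If $\beta>\max(\alpha,0)$, then (3) gives $O>E$. Thus $|t_u|=|t_r|$, which contradicts $\beta>0$. If $\beta<\max(\alpha,0)$, then $O<E$, so $\alpha=0$ and $\beta<0$. Otherwise $\beta=\max(\alpha,0)$. In every possible case, therefore,

$$\max(\alpha,\beta)=0\quad\text{or}\quad\alpha=\beta>0.$$

So $(s_u,t_u)$ lies on the boundary of the rectangle $[-S,S]\times[-T,T]$, or on a diagonal ray leaving one of its corners. Switching $u$ negates this pair. We may thus give it exactly one of the following forms, with $\delta_u\ge0$.

| Type | Position | $s_u$ | $t_u$ | Restriction |
|---|---|---|---|---|
| I | $0\le\theta_u<T$ | $S+\delta_u$ | $2\theta_u-T-\delta_u$ | $\delta_u=0$ unless $\theta_u=0$ |
| II | $\theta_u=T$ | $S+\delta_u$ | $T+\delta_u$ | none |
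| III | $T<\theta_u<2W$ | $S+2T-2\theta_u$ | $T$ | $\delta_u=0$ |

*Step 3: pairs.* Let $u,v$ be points of two of the other $n-3$ variables, with $\theta_u\le\theta_v$. We claim that

$$c(u,v)=W-(\theta_v-\theta_u)\ \text{ if }\theta_u<\theta_v,\qquad c(u,v)\ge W\ \text{ if }\theta_u=\theta_v. \tag{4}$$

First suppose that neither point has type III. Then $s_u+s_v=2S+\delta_u+\delta_v>0$. By (2), $\gamma\ge E$, with equality if $t_u\ne t_v$. If $\theta_u<\theta_v$, then $t_v-t_u=2(\theta_v-\theta_u)+\delta_u+\delta_v>0$, so $\gamma=E=W-(\theta_v-\theta_u)$. If $\theta_u=\theta_v$, then $|t_u-t_v|=|\delta_u-\delta_v|$, so $E=W+\min(\delta_u,\delta_v)\ge W$.

Next suppose that $v$ has type III and $u$ has type II or III. Then $t_u+t_v=2T+\delta_u>0$ and $s_u-s_v=2(\theta_v-\theta_u)+\delta_u$. Thus $O=W-(\theta_v-\theta_u)$. By (2), $\gamma\ge O$, with equality if $\theta_u<\theta_v$.

Finally, suppose that $u$ has type I and $v$ has type III. Then $s_u+s_v>0$ and $t_u<T=t_v$. By (2),

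$$\gamma=E=\tfrac12(s_u+t_u+s_v-T)-m=W-(\theta_v-\theta_u).$$

This proves (4). Define $e$ by (1). It is non-negative and vanishes between different positions.

*Step 4: triangles.* It remains to show that $e$ satisfies the JWP. If the points of a triangle do not all have the same position, then at least two of its $e$-values are zero. So let $u,v,w$ have a common position $\theta$.

There is a point $z\in\{p,q\}$ to which $u,v,w$ all have the same cost $\eta$, with $|\eta|<W$. If $\theta=0$, take $z=p$. If $\theta=T$, take $z=q$. In both cases $\eta=m$. At any other position the three points have the same pair $(s,t)$, with $|s|+|t|<2W$, and we take $z=p$.

The even cut of $\{u,v,w,z\}$ with side $\{u,v\}$ has weight

$$c(u,w)+c(v,w)+2\eta\ \ge\ 2W+2\eta\ >\ 0.$$

The same holds for the sides $\{u,w\}$ and $\{v,w\}$. By the JCP, the largest of these three weights is attained twice. Equivalently, the smallest of $c(u,v),c(u,w),c(v,w)$ is attained twice. Hence $e$ satisfies the JWP.

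The signs and positions are read directly from the costs to $p$ and $q$, which gives the time bound. □

### 3.3 Algorithm

Fix signs $\sigma$ and an ordered partition $P_1,\dots,P_\ell$ of $U$. For a solution $x$ and $C\subseteq U$, define the *signed count*

$$\xi_C(x)=\sum_{u\in x\cap C}\sigma_u.$$

For $0\le k\le\ell$, let $y_k(x)$ count the points of $x$ that either have sign $+1$ and lie in $P_1\cup\dots\cup P_k$, or have sign $-1$ and lie outside this union. Then

$$y_k-y_{k-1}=\xi_{P_k}\quad(1\le k\le\ell),\qquad y_\ell=n-y_0. \tag{5}$$

We consider objective functions of the form

$$\text{constant}+\sum_{u\in x}b'(u)+\sum_{C\in\mathcal L}f_C(\xi_C(x))+\sum_{k=0}^{\ell-1}h_k(y_k(x)). \tag{6}$$

Here $\mathcal L$ is a laminar family whose maximal members are $P_1,\dots,P_\ell$, and all $f_C$ and $h_k$ are convex.

**Lemma 3.11.** *An instance in ring form can be reduced in strongly polynomial time to one whose objective function has the form (6).*

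*Proof.* Let $\vartheta_1<\dots<\vartheta_\ell$ be the distinct positions, and let $P_k$ be the set of points at position $\vartheta_k$. Let $0=\alpha_0<\alpha_1<\cdots$ list zero and the positive values of $e$.

The components of all the graphs $G_{\alpha_j}$ form a laminar family, and each lies in some $P_k$. For a wide component $C$, let $\omega_C$ be the sum of $\alpha_j-\alpha_{j-1}$ over the levels $j$ at which $C$ is a component. Call the inclusion-maximal narrow components *blocks*. Blocks are pairwise disjoint, and a wide component contains every block that it meets. By Lemma 3.8,

$$e(u,v)=\sum_{\text{wide }C\ni u,v}\omega_C+e'(u,v), \tag{7}$$

where $e'\ge0$, and $e'(u,v)=0$ unless $u$ and $v$ lie in a common block.

*Merging.* Partition a block $B$ into at most four classes, by variable and by sign. By (1) and (7), Lemma 2.2 applies. Inside $B$ we have $c(u,v)=\sigma_u\sigma_v(\lambda+e'(u,v))$, with $\lambda$ independent of $u$ and $v$.

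After merging, two classes of equal sign have cost at least $\lambda$. Two classes of opposite signs have cost at most $-\lambda$, as we see by choosing a point of least unary cost from each. So (1) and (7) still hold with some $e'\ge0$. Merge all blocks in this way. Each block now has at most one point of each sign in each of its two variables.

We next rewrite the three parts of the binary cost.

*The wide components.* A wide component $C$ contributes $\frac12\omega_C\bigl(\xi_C^2-|x\cap C|\bigr)$. This is a convex function of $\xi_C$ plus unary costs.

*The blocks.* Let $B\subseteq U_i\cup U_j$ be a block. Denote its four possible $e'$-values by $e_{++},e_{+-},e_{-+},e_{--}$, where the first sign belongs to variable $i$. A value involving a missing point is taken to be 0. Exchanging $i$ and $j$ if necessary, assume $e_{+-}\ge e_{-+}$.

Let $B'$ consist of the positive point of $B\cap U_i$ and the negative point of $B\cap U_j$, where these exist. The contribution of $e'$ on $B$ equals

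$$\begin{aligned}
&e_{++}\max(0,\xi_B-1)+e_{--}\max(0,-\xi_B-1)\\
&\qquad+\tfrac12e_{-+}\bigl(|\xi_B|-|x\cap B|\bigr)+\tfrac12(e_{+-}-e_{-+})\bigl(\xi_{B'}^2-|x\cap B'|\bigr).
\end{aligned}$$

Indeed, this expression is zero if $x$ has at most one point in $B$. On the four possible pairs it takes the values $e_{++},-e_{+-},-e_{-+},e_{--}$, as required. It consists of convex functions of $\xi_B$ and $\xi_{B'}$, together with unary costs.

*The ring.* Put $g_k=\vartheta_{k+1}-\vartheta_k$ for $1\le k<\ell$, and $g_0=2W-(\vartheta_\ell-\vartheta_1)$. These numbers are non-negative and sum to $2W$. Let $\chi_k$ be $+1$ on $P_1\cup\dots\cup P_k$ and $-1$ elsewhere. Then

$$W-|\theta_u-\theta_v|=\tfrac12\sum_{k=0}^{\ell-1}g_k\chi_k(u)\chi_k(v).$$

Since $\sum_{u\in x}\sigma_u\chi_k(u)=2y_k-n$, the ring contributes

$$\tfrac14\sum_{k=0}^{\ell-1}g_k\bigl((2y_k-n)^2-n\bigr).$$

Each summand is a convex function of $y_k$.

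The sets $P_k$, the wide components, the blocks and the non-empty sets $B'$ form a laminar family. Adding the functions attached to equal sets gives (6). □

**Lemma 3.12.** *An objective function given in the form (6) can be minimised in strongly polynomial time.*

*Proof.* We build an integer program with a 0/1 unknown $z_u$ for each point, and integer unknowns $\xi_C$ for $C\in\mathcal L$ and $y_0,\dots,y_{\ell-1}$. It has three kinds of equation.

1. For each variable, $\sum_{u\in U_i}z_u=1$.
2. For each $C\in\mathcal L$,
$$\xi_C=\sum_{C'}\xi_{C'}+\sum_u\sigma_uz_u,$$
where $C'$ ranges over the children of $C$ in $\mathcal L$, and $u$ ranges over the points of $C$ lying in no child.
3. The first $\ell$ equations of (5), with $n-y_0$ substituted for $y_\ell$.

Equations of the first kind say that $z$ encodes a solution $x$. Those of the second kind then determine every $\xi_C$. Summing the equations of the third kind gives $n-2y_0=\sum_k\xi_{P_k}$, so every $y_k$ is determined too. Thus all unknowns take their intended values.

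The absolute values of the coefficients of each unknown sum to 2. An unknown $z_u$ occurs in the equation of its variable and in that of the smallest set containing $u$. An unknown $\xi_C$ occurs in its own equation and in that of its parent, or in (5) if $C$ is maximal. Each $y_k$ occurs twice in (5).

It remains to make the costs linear. Each $\xi_C$ or $y_k$ ranges over an integer interval $[a,a']\subseteq[-n,n]$. Replace it by $a$ plus a sum of $a'-a$ new 0/1 unknowns, whose costs are the successive increments of its cost function. By convexity, the cheapest way of reaching a given value uses the first increments. It therefore costs the right amount, up to a constant. The column condition is preserved, and Theorem 2.1 applies. □

**Theorem 3.13.** *Binary VCSP instances satisfying the joint-cut property can be recognised and solved in strongly polynomial time, for arbitrary finite domains and arbitrary unary costs.*

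*Proof.* Recognition requires checking $O(N^4)$ quadruples. If the instance satisfies the SJWP, apply Lemmas 3.9, 3.11 and 3.12.

Otherwise, find a triangle with a unique heaviest cut. By Lemma 3.10, the binary costs among the other $n-3$ variables have ring form. Try each of the at most $d^3$ ways of assigning the three variables of the triangle. Each choice changes only the constant and the unary costs of the remaining instance. Solve that instance by Lemmas 3.11 and 3.12, and return the best solution found.

In total we solve at most $d^3$ generalised matching problems, each with $O(N)$ equations and $O(nN)$ unknowns. □

### 3.4 Maximality

Let $\mathcal T$ be any set, possibly infinite, of multisets of three rational numbers. Let $\mathcal A(\mathcal T)$ be the class of binary instances with arbitrary unary costs in which the binary costs of every triangle form a member of $\mathcal T$.

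We say that $\mathcal T$ is *closed under disjoint union* if it contains $\{0,0,0\}$, and contains $\{\alpha,0,0\}$ whenever $\alpha$ occurs in one of its members. These are the triples that arise when unrelated instances are placed side by side.

**Theorem 3.14.** *Let $\mathcal T$ be closed under disjoint union. If every member of $\mathcal T$ has at least two heaviest cuts, then $\mathcal A(\mathcal T)$ is solvable in strongly polynomial time. Otherwise it is NP-hard, even for domains of size at most 3.*

*Proof.* The first statement follows from Lemma 3.2 and Theorem 3.13.

For the second, fix a member of $\mathcal T$ with a unique heaviest cut, of weight $\mu$. A *gadget* consists of three points, numbered $1,2,3$, with these binary costs. The unary cost of each point is minus half the sum of its two binary costs. Binary costs between different gadgets are zero.

If a solution meets a gadget in the set $Y$, it pays minus half the weight of the cut with side $Y$. It therefore pays at least $-\mu/2$, with equality exactly when $Y$ is one of the two sides of the heaviest cut.

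We reduce from EXACT COVER BY 3-SETS in which every element lies in at most three sets. This problem is NP-complete [11, problem SP2], and we may assume that every element lies in some set. Create one variable for each element.

Suppose first that the heaviest cut is the empty cut. For each 3-set, create one gadget whose points are values of the variables of its three elements. The gadget pays $-\mu/2$ exactly when all three elements choose it or none does.

Otherwise, number the points so that the heaviest cut is $\{1\}\mid\{2,3\}$. Call a gadget *on* if $Y=\{2,3\}$ and *off* if $Y=\{1\}$. For each 3-set, create three gadgets indexed modulo 3. Point 3 of gadget $j$ is a value of the variable of the $j$th element of the set. Point 2 of gadget $j$ and point 1 of gadget $j+1$ form the domain of a new variable. If each of the three gadgets is on or off, these new variables force all three into the same state, and they permit either state.

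In both cases, a solution paying $-\mu/2$ on every gadget exists exactly when there is an exact cover. Every triangle either is a gadget or has at most one non-zero cost, so the instance lies in $\mathcal A(\mathcal T)$. All domains have size at most 3. □

Among rules on rational triples that are closed under disjoint union, the SJWP is thus the unique maximal tractable one, unless P = NP. It does not appear in the classification of [2] because it depends on the values of the costs as well as their order. For example, it allows $\{-2,-1,1\}$ and forbids $\{-2,-1,2\}$.

### 3.5 Signed non-overlapping convexity

Lemma 3.12 did not use the fact that the instance was binary. It also allows convex functions that are infinite outside an interval, since we may take that interval as $[a,a']$. This gives the following result for constraints of any arity.

**Theorem 3.15.** *Let a VCSP instance be given in the form (6), with convex functions $f_C$ and $h_k$ whose values in $\mathbb Q\cup\{+\infty\}$ are listed explicitly. Then it can be solved in strongly polynomial time.*

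When all signs are positive and all $h_k$ are zero, this is the non-overlapping convexity theorem of [1]. It also covers the cross-free convex instances of [2], after complementing sets as in Proposition 3.6. The extension is strict by that proposition. For instance, in Example 3.4 each region may have any convex penalty on its net supply, together with hard upper and lower bounds. Unlike Theorem 3.13, this result assumes that the representation is given.

## 4 Conclusions

A rule on four variables defines a tractable class of binary VCSPs that strictly contains the JWP class. It accounts for both non-trivial tractable triangle classes of [2], and for instances in which the hierarchy of the JWP is attached to a ring. Its three-variable case is the exact limit of tractability for rational triangle rules closed under disjoint union.

Two questions remain. First, we have not shown that the JCP is maximal among four-variable rules. Second, like the JWP, the JCP depends on how the costs are divided between unary and binary constraints. It would be interesting to recognise in polynomial time the instances that satisfy the JCP after some rewriting, as [4] does for quadratic M₂-representability.
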